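# Minimax Rates for Learning Arbitrary Convex Classes of Linear Operators from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the minimax error of learning a linear operator on a Hilbert space from noisy evaluations at Gaussian inputs. The operator ranges over an arbitrary compact convex class, whose members may be unbounded and need not be diagonal or self-adjoint. The error is measured in an arbitrary Hilbert seminorm, such as the Bochner norm of a shifted test distribution. At every sample size, the minimax error lies, up to constants, between the supremum and the dyadic sum of one sequence of local entropy numbers. For classes of polynomial entropy the two bounds differ by at most a logarithm. Under white noise the result concerns the standard model. Under colored or vanishing noise it concerns learners that tolerate small perturbations of the model. As applications, we treat the learning of an inverse operator from noisy forward data, show that a class and its adjoint can have different rates, and prove that self-adjointness doubles the effective entropy exponent when the noise has finite variance.

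**Key words.** operator regression, minimax rates, entropy numbers, distribution shift, mutual information

**AMS subject classifications.** 62C20, 62G20, 68T05, 47B06

## 1. Introduction

The basic statistical problem of operator learning is to estimate a linear operator $L$ on a Hilbert space $H$ from pairs $(x_n,y_n)$ with

$$y_n=Lx_n+\eta_n,\qquad n=1,\dots,N,\tag{1.1}$$

where the inputs $x_n$ and the noise $\eta_n$ are random. De Hoop, Kovachki, Nelsen, and Stuart [6] asked how the difficulty of this problem depends on the type of operator. They answered the question for operators that are diagonal in a known basis, observed in white noise, and tested on a distribution that may differ from the training distribution. They left open the non-diagonal case, the small noise limit, and the learning of $L^{-1}$ from the forward data (1.1). We approach all three through one question:

*Which feature of a class of linear operators determines how well its members can be learned?*

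Later work has mostly proceeded one class at a time. Rates are known for Hilbert–Schmidt operators between Sobolev-type spaces [14], under source conditions [18], and, in operator norms, for pseudo-differential operators and bounded operators between Sobolev spaces [4, 5]. Noiseless recovery of structured matrices is studied in [1, 12]. For general classes, Reinhardt, Wang, and Zech [23] give upper bounds in terms of metric entropy. For ellipsoids, Pathak, Wainwright, and Xiao [21] obtain matching bounds under general random designs.

The classical theory of Le Cam [16], Birgé [2], and Yang and Barron [24] expresses minimax rates through local entropy. Versions for convex classes are due to Mendelson [17] and Neykov [20]. In this theory the loss must be the metric in which the data distinguish between parameters. Operator learning breaks that requirement in three ways. The test distribution differs from the training distribution, the noise may be colored, and the part of $L$ not yet learned acts as further noise with unknown covariance. Even in Gaussian shift models, the sharp results we know for mismatched metrics concern linear functionals [7] or special convex sets [8, 15]. Moreover, metric entropy alone cannot be the answer: Subsection 5.2 exhibits two isometric classes with different rates.

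### 1.1. Our Contributions

We attach to each compact convex class a sequence $\omega(k)$. It records the $k$th entropy number, in the test norm, of the part of the class about which $N$ samples carry $O(k)$ nats of information. The definition is purely geometric. The results are as follows.

1. The minimax error is bounded below by $\sup_k\omega(k)$ and above by a truncated sum of the $\omega(2^j)$, with explicit constants (Theorems 3.1 and 3.3). No diagonal, commuting, or smoothness structure is assumed.
2. The constant in the upper bound does not depend on the signal-to-noise ratio once the in-distribution bound is slightly below the noise level (Theorem 3.2).
3. In the white noise model of [6], this determines the out-of-distribution rate of every compact convex class of polynomial entropy up to one logarithm (Corollary 3.5). Under uniform mapping properties, the theory also covers the learning of $L^{-1}$ from forward data (Corollary 3.6).
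4. Under noise of finite variance, convex self-adjoint classes with entropy numbers $O(k^{-a})$ are learned from white inputs at the rate $N^{-2a/(4a+1)}$, in place of the classical $N^{-a/(2a+1)}$, and this is sharp (Proposition 5.1).

Section 2 sets up the model and defines $\omega(k)$. Section 3 states the main results, Section 4 discusses the proof and the hypotheses, and Section 5 works out examples. Section 6 concludes. The main proofs are in Appendix A and the lemmas they use are in Appendix B.

## 2. Problem Formulation

### 2.1. Preliminaries

Let $H$ be a real separable Hilbert space. Gaussian vectors whose covariance is bounded but not trace-class are understood through their coordinates. We write $\preceq$ for the order on self-adjoint operators and $(a\otimes b)c=\langle b,c\rangle a$. Mutual information is denoted by $I(\cdot\,;\cdot)$, and $\log$ is the natural logarithm.

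The training measure is $\nu=\mathcal N(0,\mathcal C_1)$, with $\mathcal C_1\succeq0$ bounded and injective. Thus $x=\mathcal C_1^{1/2}g$ for a white noise $g$. As in [6], we work in the Hilbert space $\mathsf X$ of linear maps $L\colon\mathcal C_1^{1/2}H\to H$ with finite Bochner norm

$$\|L\|_\nu^2:=\mathbb E^{x\sim\nu}\|Lx\|^2=\|L\mathcal C_1^{1/2}\|_{\rm HS}^2 .$$

This space contains unbounded operators when $\mathcal C_1$ is compact and $H$ is infinite-dimensional.

### 2.2. Statistical Model

**Assumption 2.1.** *The class $\mathcal F\subset\mathsf X$ is nonempty, convex, and compact. The test seminorm is $\|L\|_\star=\|QL\|_{\mathsf Y}$, where $\mathsf Y$ is a separable Hilbert space and $Q\colon\operatorname{span}\mathcal F\to\mathsf Y$ is linear and continuous on $\mathcal F$. The nominal noise covariance $\mathcal C_2\succeq0$ is bounded.*

The main example is $QL=L\mathcal C_0^{1/2}$, which gives the Bochner norm of a test measure with covariance $\mathcal C_0$. The radius of the class is

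$$R:=\min_{A\in\mathcal F}\max_{L\in\mathcal F}\|L-A\|_\nu .$$

Fix $\sigma\ge0$ and let $\mathcal T_\sigma:=\{\Gamma\succeq0:\operatorname{tr}\Gamma\le\sigma^2\}$. The data are

$$y_n=(L+E)x_n+\eta_n,\qquad x_n\sim\nu,\qquad\eta_n\sim\mathcal N(0,\mathcal C_2+\Gamma),\tag{2.1}$$

with all $x_n,\eta_n$ independent. The unknown triple $\vartheta=(L,E,\Gamma)$ belongs to

$$\Theta:=\{(L,E,\Gamma):L\in\mathcal F,\ \|E\|_\nu\le\sigma/\sqrt N,\ \Gamma\in\mathcal T_\sigma\}.$$

**Definition 2.2 (Minimax Error).** *With the infimum over all, possibly randomized, $\mathsf Y$-valued estimators based on $N$ pairs,*

$$\mathcal E_N:=\inf_{\hat q}\sup_{\vartheta\in\Theta}\big(\mathbb E_\vartheta\|\hat q-QL\|_{\mathsf Y}^2\big)^{1/2}.$$

Projection onto the convex set $Q\mathcal F$ never increases the error, so we may assume that estimators take values there.

*Remark 2.3 (Interpretation of the Model).* The model of [6] is the case $\mathcal C_2=\gamma^2\,\mathrm{Id}$, $\sigma=0$. The case $\mathcal C_2=0$, $\sigma>0$ describes Gaussian noise of unknown covariance and total variance at most $\sigma^2$. The model error $E$ is of parametric size, and any learner designed for general centered noise of variance $\sigma^2$ already faces it. Indeed, if $b$ is Bernoulli with mean $1/N$, then $(1-Nb)Ex$ is such a noise, and it equals $Ex$ in all $N$ samples with probability $(1-1/N)^N$.

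### 2.3. Theorem Setting

For $K\subseteq\mathcal F$, the entropy number $e_k(K)$ is the infimum of all $\epsilon$ such that $2^{k-1}$ closed balls of radius $\epsilon$ in $\mathsf Y$ cover $QK$. For $k\in\mathbb N$ and $\Gamma\in\mathcal T_\sigma$, define an operator on the output space and an ellipsoid in $\mathsf X$ by

$$\Sigma_{k,\Gamma}:=\frac{k(\mathcal C_2+\Gamma)+\sigma^2\,\mathrm{Id}}N,\qquad\mathcal B_k(\Gamma):=\{\Sigma_{k,\Gamma}^{1/2}B:\|B\|_\nu\le1\}.$$

**Definition 2.4 (Local Entropy Numbers).** *Let*

$$\omega(k):=\sup_{A\in\mathcal F}\ \sup_{\Gamma\in\mathcal T_\sigma}e_k\big(\mathcal F\cap(A+\mathcal B_k(\Gamma))\big),$$

$$\underline\Omega_N:=\sup_{k\ge1}\omega(k),\qquad\overline\Omega_N:=\inf_{m\ge0}\Big\{\sum_{0\le j<m}\omega(2^j)+e_{2^m}(\mathcal F)\Big\}.$$

*We write $\overline\Omega{}^{\,\nu}_N$ for $\overline\Omega_N$ computed with $\|\cdot\|_\star=\|\cdot\|_\nu$.*

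Note that $\overline\Omega_N\ge\omega(1)$. Convexity gives the following scaling rules.

**Proposition 2.5.** *Let $\sigma>0$. If $(\mathcal F,N,\sigma)$ is replaced by $(\mathcal F',n,r)$, where $\mathcal F'\subseteq\mathcal F$ is closed and convex, $n\le N$, and $r\ge\sigma$, then $\omega(k)$ and $\overline\Omega_N$ grow by at most the factor $(r/\sigma)\sqrt{N/n}$. Moreover,*

$$e_1(\mathcal F)\le\max\{1,R\sqrt N/\sigma\}\,\omega(1).\tag{2.2}$$

*Proof.* For $A\in\mathcal F$, $\lambda\ge1$, and any set $\mathcal B$, convexity gives

$$(\mathcal F-A)\cap\lambda\mathcal B\subseteq\lambda\big((\mathcal F-A)\cap\mathcal B\big).\tag{2.3}$$

If $\Sigma'\preceq\lambda^2\Sigma$, then $\Sigma'^{1/2}=\lambda\Sigma^{1/2}U$ for a contraction $U$, so the ellipsoid of $\Sigma'$ lies in $\lambda$ times that of $\Sigma$. For $\Gamma\in\mathcal T_r$, apply this with $\Sigma'=(k(\mathcal C_2+\Gamma)+r^2\,\mathrm{Id})/n$, $\Sigma=\Sigma_{k,\sigma^2\Gamma/r^2}$, and $\lambda=(r/\sigma)\sqrt{N/n}$. For (2.2), use that $\mathcal B_1(0)$ contains the $\|\cdot\|_\nu$-ball of radius $\sigma/\sqrt N$. ∎

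## 3. Convergence Theory

Assumption 2.1 is in force throughout. The three theorems are proved in Appendix A.

### 3.1. Upper Bounds

**Theorem 3.1.** *For every $N\ge1$ and $\sigma>0$,*

$$\mathcal E_N\le1200\,\max\{1,R/\sigma\}\;\overline\Omega_N .$$

The factor $R/\sigma$ is harmless at a fixed noise level. The next theorem removes it, which is what the small noise limit requires.

**Theorem 3.2 (Small Noise).** *There are absolute constants $c,C>0$ with the following property. Let $\sigma>0$ and $\Lambda:=\log(e+NR/\sigma)$. If $\overline\Omega{}^{\,\nu}_N\le c\sigma/\Lambda$, then $\mathcal E_N\le C\,\overline\Omega_N$.*

For the in-distribution loss it follows that $\min\{\mathcal E_N,\sigma/\Lambda\}$ is at most an absolute multiple of $\overline\Omega_N$, whatever the parameters.

### 3.2. Lower Bounds

**Theorem 3.3.** *For every $N\ge1$ and $\sigma\ge0$, $\ \mathcal E_N\ge\underline\Omega_N/16$.*

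The upper and lower bounds agree up to constants whenever $\omega(2^j)$ decays geometrically on both sides of its maximum. In general they are close in the following sense.

**Corollary 3.4.** *Fix $\mathcal F$, $Q$, $\mathcal C_2$, and $\sigma>0$. If $e_k(\mathcal F)=O(k^{-a})$ for some $a>0$, then*

$$\underline\Omega_N\lesssim\mathcal E_N\lesssim\underline\Omega_N\log N,\qquad N\ge2 .$$

*Proof.* We may assume $e_1(\mathcal F)>0$. Then $\underline\Omega_N\gtrsim N^{-1/2}$ by (2.2). Take $m=\lceil(2a)^{-1}\log_2N\rceil$ in Definition 2.4. ∎

### 3.3. Bounds for White Noise and for Inverse Operators

Under white noise, the perturbations $E$ and $\Gamma$ can be left out altogether.

**Corollary 3.5 (White Noise).** *Let $\mathcal C_2=\gamma^2\,\mathrm{Id}$ with $\gamma>0$, and let $\sigma=0$, so that the data follow (1.1) exactly. Then*

$$\omega(k)=\sup_{A\in\mathcal F}e_k\big(\{L\in\mathcal F:\|L-A\|_\nu\le\gamma\sqrt{k/N}\}\big),$$

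*and for every $N\ge1$,*

$$\underline\Omega_N/16\le\mathcal E_N\le2100\,\max\{1,R/\gamma\}\,\overline\Omega_N .$$

*Corollary 3.4 holds in this model, and so does Theorem 3.2 with $\gamma$ in place of $\sigma$.*

*Proof.* Raising $\sigma$ from $0$ to $\gamma$ enlarges $\Theta$. It multiplies $\omega(k)$ by at most $\sqrt3$, by (2.3) and the bound $\Sigma_{k,\Gamma}\preceq(3k\gamma^2/N)\,\mathrm{Id}$. Apply the upper bounds with $\sigma=\gamma$ and the lower bound with $\sigma=0$. ∎

Because the loss is arbitrary, the theory also applies to the errors-in-covariates problem raised in [6, Sec. 4].

**Corollary 3.6 (Inverse Operators).** *Let $L_0$ be bounded and injective, and let $G$ be Hilbert–Schmidt. Suppose that every $L\in\mathcal F$ satisfies*

$$L=L_0U_L,\qquad\mathcal C_0^{1/2}=LGV_L,$$

*where $U_L,V_L$ and their inverses have norm at most $\kappa$. Suppose that Assumption 2.1 holds for $QL:=L_0^{-1}LG$ with the Hilbert–Schmidt norm. Then the minimax error of estimating $L^{-1}$ from the forward data (2.1), in the Bochner norm of $\mathcal N(0,\mathcal C_0)$, lies between $\mathcal E_N/(2\kappa^2)$ and $\kappa^2\mathcal E_N$.*

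*Proof.* For $L,L'\in\mathcal F$ we have $(L'^{-1}-L^{-1})\mathcal C_0^{1/2}=U_{L'}^{-1}\,Q(L-L')\,V_L$. Hence the two losses agree on $\mathcal F$ within the factor $\kappa^2$. Moving an estimator to a nearest point of the compact set $\{L^{-1}\mathcal C_0^{1/2}:L\in\mathcal F\}$ at most doubles its error. ∎

In a Sobolev scale, the two factorizations say that the members of $\mathcal F$ are uniformly isomorphisms $H^0\to H^t$ and $H^u\to H^{u+t}$, where $H^{u+t}$ is the Cameron–Martin space of the test measure. This is the usual behavior of elliptic solution operators with regular coefficients.

## 4. Discussion

The lower bound is a standard application of Fano's inequality. The substance of the theory is that, for convex classes, these local Fano arguments capture every obstruction up to the sum over scales.

To prove this, we fix a prior and reveal $QL$ gradually through an auxiliary Gaussian channel, as in stochastic localization [9, 10]. By convexity the posterior mean moves inside $\mathcal F$. If the Bayes error is large, some of these moves must have high entropy in the test norm (Lemma B.4). On the other hand, side information worth $k$ nats cannot move the posterior mean far outside an ellipsoid $\mathcal B_k(\Gamma)$, because the samples would then carry more than $k$ nats about it (Lemma B.3). The operator $\Gamma$ is supplied by the posterior: it is a multiple of the output covariance of whatever has not been learned. This step rests on a comparison between the information in one sample and a log-determinant (Lemma B.2). An asymptotic relation of that kind, for scalar outputs and product priors, was proved by Reeves and Pfister [22].

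Three features of the statements cannot simply be dropped. In the examples below, $\mathcal C_1=\mathrm{Id}$ and $\{\varphi_j\}$ is an orthonormal basis.

*Convexity.* Let $L_\theta=\theta\otimes\varphi_1+\tau\|\theta\|^2\varphi_1\otimes\varphi_2$, with $\theta$ in a $d$-dimensional unit ball, and let $QL=\tau^{-1}\langle\varphi_1,L\varphi_2\rangle$. Under white noise, $\overline\Omega_N=O(N^{-1/2})$ uniformly in $d$ and $\tau$. Yet as $d\to\infty$ and $\tau\to0$, the data cannot distinguish $\theta=0$ from a uniformly random unit vector. The error in estimating $QL_\theta=\|\theta\|^2$ therefore stays of order one.

*The model error.* Let $\mathcal C_2=0$ and $\mathcal F=\{\theta P/\sqrt p:|\theta|\le\sigma\}$, where $P$ is an orthogonal projection of large rank $p$. Then $\underline\Omega_N\ge\sigma/(2\sqrt N)$. If $E=0$ were guaranteed, least squares would have mean squared error at most $\sigma^2/(Np-2)$. So the lower bound can fail for colored noise without $E$.

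*The condition in Theorem 3.2.* If $\mathcal C_2=0$ and $\sigma\to0$ with $N$ fixed, then $\overline\Omega_N\to0$. But $N$ noiseless samples do not determine a linear functional with infinitely many free coefficients.

## 5. Examples

We use three standard facts about entropy numbers in $\ell^2$. A $k$-dimensional ball of radius $r$ has $e_k\ge r/2$, by comparison of volumes. For $a>0$, the ellipsoid with semi-axes $j^{-a}$ has $e_k\asymp k^{-a}$, and the set $\{\sum_jj^a|\theta_j|\le1\}$ has $e_k\asymp k^{-a-1/2}$ [3].

### 5.1. Within the Diagonal Theory

Let $\mathcal C_i^{1/2}\varphi_j=j^{-\alpha_i}\varphi_j$ for $i=0,1$, let $s>-\min\{\alpha_0,\alpha_1\}$, and take

$$\mathcal F=\Big\{\sum_j\ell_j\,\varphi_j\otimes\varphi_j:\sum_jj^{2s}\ell_j^2\le1\Big\},\qquad QL=L\mathcal C_0^{1/2},$$

under white noise of fixed level. Always $\omega(k)\le e_k(\mathcal F)\lesssim k^{-s-\alpha_0}$. Hölder's inequality in the first case below, and the ellipsoid estimate in the second, give

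$$\omega(k)\lesssim\begin{cases}(k/N)^{(s+\alpha_0)/(2s+2\alpha_1)},&\alpha_0\le\alpha_1,\\ k^{\alpha_1-\alpha_0+1/2}N^{-1/2},&\alpha_0>\alpha_1.\end{cases}$$

For $K=\lceil N^{1/(2s+2\alpha_1+1)}\rceil$, the coordinates $K<j\le2K$ give $\omega(K)\gtrsim K^{-s-\alpha_0}$. Also $\omega(1)\gtrsim N^{-1/2}$. Corollary 3.5 yields

$$\mathcal E_N^2\asymp N^{-\frac{2s+2\alpha_0}{2s+2\alpha_1+1}}\ \text{ if }\alpha_0<\alpha_1+\tfrac12,\qquad\mathcal E_N^2\asymp N^{-1}\ \text{ if }\alpha_0>\alpha_1+\tfrac12 .$$

These are the rates of [6], with no logarithmic loss. At $\alpha_0=\alpha_1+1/2$ all dyadic scales below $K$ contribute equally, and this is exactly where a logarithm appears in [6].

### 5.2. Beyond the Diagonal Theory

Under white noise, $\omega(k)$ depends only on the set $\mathcal F$ and the two norms. Under noise of finite variance, it also depends on how the class is arranged between input and output directions.

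**Proposition 5.1.** *Let $\mathcal C_1=\mathrm{Id}$, $\mathcal C_2=0$, $\|\cdot\|_\star=\|\cdot\|_{\rm HS}$, $a>0$, and $\varepsilon:=\sigma/\sqrt N\in(0,1]$.*

*(i) The class $\{\varphi_1\otimes\theta:\sum_jj^{2a}\theta_j^2\le1\}$ has $\underline\Omega_N\asymp\overline\Omega_N\asymp\varepsilon^{2a/(2a+1)}$. The isometric class of its adjoints has $\overline\Omega_N\lesssim\varepsilon\log(2/\varepsilon)$.*

*(ii) Every compact convex class of self-adjoint operators with $e_k(\mathcal F)\lesssim k^{-a}$ has $\overline\Omega_N\lesssim\varepsilon^{4a/(4a+1)}$.*

*(iii) For $a>1/2$, the sparse class $\{L=L^*:\sum_{i,l}\max\{i,l\}^{2a-1}|L_{il}|\le1\}$ satisfies the hypothesis of (ii) and has $\underline\Omega_N\gtrsim\varepsilon^{4a/(4a+1)}$.*

*Proof.* Every $\Gamma\in\mathcal T_\sigma$ has an orthonormal eigenbasis whose $i$th eigenvalue is at most $2\sigma^2/i$. (List the positive eigenvalues in decreasing order and interleave a basis of the kernel.) In this basis, each $X\in\mathcal B_k(\Gamma)$ satisfies

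$$\sum_{i,l}\frac{X_{il}^2}{1+2k/i}\le\varepsilon^2.\tag{5.1}$$

(i) For the first class, (5.1) gives $\omega(k)\lesssim\min\{k^{-a},\varepsilon\sqrt k\}$. With $\Gamma=\sigma^2\varphi_1\otimes\varphi_1$, the set $\mathcal F\cap\mathcal B_k(\Gamma)$ contains a $k$-dimensional ball of this radius. For the adjoints, $\theta\otimes\varphi_1\in\mathcal B_k(\Gamma)$ places $\theta$ within distance $\varepsilon$ of an ellipsoid with semi-axes $\varepsilon\sqrt{2k/i}$. Hence $\omega(k)\lesssim\varepsilon$, and we truncate the sum where $2^{-am}\le\varepsilon$.

(ii) For symmetric $X$, (5.1) remains true with $\max\{i,l\}$ in place of $i$ and $2\varepsilon^2$ on the right. There are $r^2$ pairs with $\max\{i,l\}\le r$. So $X$ is within $\sqrt2\,\varepsilon$ of an ellipsoid whose $q$th semi-axis is $2\varepsilon k^{1/2}q^{-1/4}$. This gives $\omega(k)\lesssim\varepsilon k^{1/4}$. Truncate the sum at $2^m\asymp\varepsilon^{-4/(4a+1)}$.

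(iii) The $q$th smallest weight is of order $q^{a-1/2}$, so $e_k(\mathcal F)\lesssim k^{-a}$. Take $k=r(r+1)/2$, and let $\Gamma$ be $\sigma^2/r$ times the projection onto the first $r$ coordinates. Then $\mathcal F\cap\mathcal B_k(\Gamma)$ contains all symmetric $r\times r$ matrices of norm at most $\min\{r^{-2a},\varepsilon\sqrt{r/2}\}$. Choose $r\asymp\varepsilon^{-2/(4a+1)}$. ∎

At fixed $\sigma$, the same entropy decay $k^{-a}$ thus produces the rates $N^{-a/(2a+1)}$, $N^{-2a/(4a+1)}$, and nearly $N^{-1/2}$.

Noiseless data belong to the model for every $\sigma$. In case (ii), Theorem 3.2 applies with $\sigma$ a large multiple of $N^{-2a}(\log N)^{4a+1}$, and gives the noiseless error bound $O(N^{-2a}(\log N)^{4a})$. Up to logarithms, the sample size needed is then the square root of the metric entropy. A square-root law for finite matrix families with adaptive two-sided queries was proved in [1].

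## 6. Conclusion

For convex classes of linear operators, one sequence of local entropy numbers governs the minimax error across test distributions, noise covariances, and sample sizes. Boundedness, diagonal structure, and self-adjointness matter through their effect on this sequence.

Several questions remain. We have not closed the gap between the supremum and the sum, which is logarithmic in borderline cases. The estimator comes from a minimax theorem and is not claimed to be computationally efficient. The upper bound uses Gaussian inputs and a Hilbert loss, so operator norm losses such as those in [4, 5] are outside its scope. Finally, a characterization for colored noise with no model error would need a different sequence, as Section 4 shows.

## Appendix A. Proofs of Main Results

In both appendices we identify $L$ with $L\mathcal C_1^{1/2}$ and $x_n$ with the white noise $g_n$. Thus $\|\cdot\|_\nu=\|\cdot\|_{\rm HS}$.

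**Proof of Theorem 3.1.** If $R>\sigma$, replace $\sigma$ by $R$. This enlarges $\Theta$ and, by Proposition 2.5, multiplies $\overline\Omega_N$ by at most $R/\sigma$. So assume $R\le\sigma$.

Fix $m\ge0$ and numbers $\omega_j'>\omega(2^j)$ for $j<m$, and $\omega_m'>e_{2^m}(\mathcal F)$. Set $\omega_j:=\sum_{i\le j}2^{i-j}\omega_i'$. Then

$$\omega_j\ge\omega_j'>\omega(2^j),\qquad\omega_{j+1}\ge\omega_j/2,\qquad\Omega:=\sum_{j=0}^m\omega_j\le2\sum_{j=0}^m\omega_j' .$$

It suffices to prove $\mathcal E_N\le600\,\Omega$.

*Step 1: reduction to finite priors.* The estimator first adds independent white noise of variance $2^{-m}\sigma^2$ to each output. The nominal covariance becomes $S_0:=\mathcal C_2+2^{-m}\sigma^2\,\mathrm{Id}$. Since $S_0^{1/2}H=H$, the Cameron–Martin theorem shows that every data law is absolutely continuous with respect to $\mu:=(\mathcal N(0,\mathrm{Id})\otimes\mathcal N(0,S_0))^{\otimes N}$.

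Estimators with values in $Q\mathcal F$ form a closed, bounded, convex subset of $L^2(\mu;\mathsf Y)$, which is therefore weakly compact. On this set the mean squared error at each $\vartheta$ is convex. It is norm continuous by bounded convergence, and hence weakly lower semicontinuous.

Fan's theorem [11] states that $\min_x\sup_yf=\sup_y\min_xf$ if $f$ is convex and lower semicontinuous in $x$ on a compact convex set and concave in $y$ on a convex set. We apply it with $y$ ranging over finitely supported priors on $\Theta$. It remains to bound the Bayes error of each such prior by $600\,\Omega$.

Fix such a prior and extend the sample to an infinite sequence. Let

$$Z_s:=s\,QL+\beta_s,\qquad s\ge0,$$

where $\beta$ is an independent standard Brownian motion in the finite-dimensional span of the possible values of $QL$. Let $\mathcal G_i(s)$ be generated by the first $i$ pairs and $(Z_u)_{u\le s}$. Define

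$$V_i(s):=\mathbb E\big\|L-\mathbb E[L\mid\mathcal G_i(s)]\big\|_\star^2,\qquad\delta_i:=V_i(0)^{1/2}.$$

The function $V_i(s)$ is nonincreasing in $i$ and $s$, and $\delta_N$ is the Bayes error.

*Step 2: the posterior mean moves within ellipsoids.* Fix $1\le n\le N$, times $0\le s\le s'$, and an integer $1\le k\le2^m$. Let $T:=L+E$. For $X\in\{L,E,T\}$, write

$$M_i^X:=\mathbb E[X\mid\mathcal G_i(s')]-\mathbb E[X\mid\mathcal G_i(s)].$$

Let $W_i$ be the operator (B.2) associated with $\mathcal G_i(s)$. All values of $T$ lie in a ball of radius $2\sigma$, so $\operatorname{tr}W_i\le4\sigma^2+\sigma^2$. Hence $W_i/5\in\mathcal T_\sigma$. Let $|X|_i:=\|\Sigma_{k,W_i/5}^{-1/2}X\|_{\rm HS}$ be the norm with unit ball $\mathcal B_k(W_i/5)$. We claim that

$$\frac1n\sum_{i=n}^{2n-1}\big(1+\mathbb E|M_i^L|_i^2\big)\le\frac Nn\Big(153+\frac{10\,s'\delta_n^2}k\Big).\tag{A.1}$$

Put $t:=\sigma^2/k$ and $S:=\mathcal C_2+t\,\mathrm{Id}\succeq S_0$. By (B.1), the information about $\vartheta$ in $(Z_u)_{u\le s'}$, given $\mathcal G_n(s)$, is at most $s'\delta_n^2/2$. Lemma B.3 therefore gives

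$$\sum_{i=n}^{2n-1}\mathbb E\|(S+W_i)^{-1/2}M_i^T\|_{\rm HS}^2\le s'\delta_n^2+15k .$$

Since $\Sigma_{k,W_i/5}\succeq\frac k{5N}(S+W_i)$, we obtain

$$\sum_{i=n}^{2n-1}\mathbb E|M_i^T|_i^2\le5N\big(s'\delta_n^2/k+15\big).$$

Since $\Sigma_{k,W_i/5}\succeq(\sigma^2/N)\,\mathrm{Id}$ and $\mathbb E\|M_i^E\|_{\rm HS}^2\le\mathbb E\|E\|_{\rm HS}^2\le\sigma^2/N$, we also have $\mathbb E|M_i^E|_i^2\le1$. The bound $|M_i^L|_i^2\le2|M_i^T|_i^2+2|M_i^E|_i^2$ now proves (A.1).

*Step 3: doubling the sample size.* Keep $n$ fixed and suppose $\delta:=\delta_n>0$. Set

$$\rho_j:=\omega_j\sqrt{N/n},\qquad s_j:=\frac{2^j}{\delta\rho_j},\qquad\bar V(s):=\frac1n\sum_{i=n}^{2n-1}V_i(s).$$

Then $s_{j+1}\le4s_j$. We bound the decrease of $\bar V$ between consecutive times.

Let $j<m$ and suppose $s_{j+1}>s_j$. Take $k=2^j$, $s=s_j/2$, and $s'=s_{j+1}$. Given $\mathcal G_i(s)$, the law of $L$ is finitely supported, $W_i$ is fixed, and $Z_{s+\cdot}-Z_s$ is a fresh channel. Apply Lemma B.4(i) conditionally, with $\mathcal B=\mathcal B_k(W_i/5)$, $\epsilon=\omega_j$, $a=s_j/2$, and $b=s'-s$. Taking expectations, averaging over $i$, and using (A.1), we get

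$$\bar V(s_j)-\bar V(s_{j+1})\le6\delta\rho_j+4\rho_j^2\Big(153+\frac{40\delta}{\rho_j}\Big)=166\,\delta\rho_j+612\,\rho_j^2 .$$

If $s_{j+1}\le s_j$, the left side is nonpositive and the same bound holds.

In the same way, Lemma B.4(ii) and (A.1) with $k=1$, $s=0$, and $s'=s_0$ give

$$\bar V(0)-\bar V(s_0)\le40\,\delta\rho_0+612\,\rho_0^2 .$$

Lemma B.4(iii) with $k=2^m$ gives $\bar V(s_m)\le2\delta\rho_m+\rho_m^2$.

Add these bounds and write $\rho:=\sum_j\rho_j=\Omega\sqrt{N/n}$. The result is

$$\delta_{2n}^2\le\bar V(0)\le206\,\delta_n\rho+1224\,\rho^2.\tag{A.2}$$

This is also true, trivially, if $\delta_n=0$.

*Step 4: induction.* Let $u_n:=\delta_n/(\Omega\sqrt{N/n})$. Then (A.2) reads $u_{2n}^2\le412\,u_n+2448$, so $u_n\le420$ implies $u_{2n}\le420$. By (2.2), $\delta_1\le e_1(\mathcal F)\le\sqrt N\,\omega(1)$, so $u_1\le1$. Taking for $n$ the largest power of two not exceeding $N$, we conclude that

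$$\delta_N\le\delta_n\le420\sqrt2\,\Omega\le600\,\Omega .\qquad∎$$

**Proof of Theorem 3.2.** By Theorem 3.1 we may assume $R>\sigma$. By (2.2) we may assume $\overline\Omega_N>0$. We use half of the data to locate $L$ within distance $\sigma$. Put

$$J:=\lceil\log_2(R/\sigma)\rceil,\qquad q:=\lceil8\log(JNR^2/\sigma^2)\rceil,\qquad n:=\lfloor N/(2Jq)\rfloor .$$

Both $J$ and $q$ are at most an absolute multiple of $\Lambda$. Since $\mathcal F$ contains a segment of length $\sigma/\sqrt N$, we have $\overline\Omega{}^{\,\nu}_N\ge\sigma/(2\sqrt N)$. The hypothesis therefore gives $N\ge\Lambda^2/(4c^2)$. For small $c$ it follows that $n\ge N/(4Jq)\ge1$.

Let $r_i:=2^{J-i}\sigma$, and fix a finite $\sigma/4$-net of $\mathcal F$ in $\|\cdot\|_\nu$. Choose $A_0\in\mathcal F$ within $r_0$ of every member of $\mathcal F$. Given $A_i\in\mathcal F$, set

$$\mathcal F_i:=\{L'\in\mathcal F:\|L'-A_i\|_\nu\le r_i\}.$$

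For $i<J$, apply Theorem 3.1 to $(\mathcal F_i,n,r_i)$ with loss $\|\cdot\|_\nu$. Its parameter set contains $\vartheta$ whenever $L\in\mathcal F_i$. By Proposition 2.5, there is then an $\mathcal F_i$-valued estimator using $n$ samples whose root mean squared error is at most

$$2400\,(r_i/\sigma)\sqrt{4Jq}\;\overline\Omega{}^{\,\nu}_N\le r_i/24,$$

provided $c$ is small. It is within $r_i/12$ of $L$ with probability at least $3/4$.

We amplify this by the median method of [19]. Run the estimator on $q$ fresh batches. By Hoeffding's inequality, more than half of the outputs are within $r_i/12$ of $L$, except with probability $e^{-q/8}$. Select an output that is within $r_i/6$ of more than half of the outputs, or any output if there is none. Round it to the net to obtain $A_{i+1}$. On the good event,

$$\|A_{i+1}-L\|_\nu\le r_i/4+\sigma/4\le r_{i+1}.$$

Only finitely many centers can occur, so the procedure is measurable.

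After $J$ stages, $L\in\mathcal F_J$ except with probability $Je^{-q/8}\le\sigma^2/(NR^2)$. The class $\mathcal F_J$ has radius at most $\sigma$, and at least $N/2$ samples remain. Theorem 3.1 and Proposition 2.5 give an estimator with error at most $2400\sqrt2\,\overline\Omega_N$ in $\|\cdot\|_\star$ when $L\in\mathcal F_J$. Otherwise its error is at most $2e_1(\mathcal F)\le2(R\sqrt N/\sigma)\,\omega(1)$, by (2.2). The exceptional event thus adds at most $4\omega(1)^2\le4\overline\Omega_N^2$ to the mean squared error. ∎

**Proof of Theorem 3.3.** Fix $k$, $A$, $\Gamma$, and $0<\epsilon<e_k(\mathcal F\cap(A+\mathcal B_k(\Gamma)))$. Write $\Sigma:=\Sigma_{k,\Gamma}$ and $P:=\frac kN(\mathcal C_2+\Gamma)$. Greedy selection gives $2^{k-1}+1$ points $A+\Sigma^{1/2}B_i\in\mathcal F$, with $\|B_i\|_{\rm HS}\le1$, whose mutual $\|\cdot\|_\star$-distances exceed $\epsilon$. Define

$$L_i:=A+\tfrac14\Sigma^{1/2}B_i,\qquad E_i:=-\tfrac14(\Sigma^{1/2}-P^{1/2})B_i .$$

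Convexity gives $L_i\in\mathcal F$. Spectral calculus gives $\|\Sigma^{1/2}-P^{1/2}\|\le\sigma/\sqrt N$. Hence $(L_i,E_i,\Gamma)\in\Theta$.

We have $L_i+E_i=A+\frac14P^{1/2}B_i$. By the Cameron–Martin formula, the relative entropy of the data under $(L_i,E_i,\Gamma)$ with respect to the data under $(A,0,\Gamma)$ is at most $k/32$.

If $k\ge3$, Fano's inequality shows that every test for the index $i$ has maximal error probability at least

$$1-\frac{k/32+\log2}{(k-1)\log2}\ge\frac14 .$$

If $k\le2$, Pinsker's inequality and the triangle inequality bound the total variation distance between two of the laws by $2\sqrt{1/32}<1/2$. The error probability is again at least $1/4$.

The $L_i$ are $\epsilon/4$-separated. So for some $i$, any given estimator has error at least $\epsilon/8$ with probability at least $1/4$. This gives $\mathcal E_N\ge\epsilon/16$. ∎

## Appendix B. Supporting Lemmas

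We use the identity of Guo, Shamai, and Verdú [13]. If $w$ is a random vector with $\mathbb E\|w\|^2<\infty$ and $\xi$ is an independent standard Gaussian vector, then

$$I(w;\sqrt a\,w+\xi)=\frac12\int_0^a\mathbb E\big\|w-\mathbb E[w\mid\sqrt u\,w+\xi]\big\|^2\,du.\tag{B.1}$$

It extends to $H$-valued $w$ and white noise $\xi$ by projection onto finitely many coordinates. The left side converges monotonically, and the right side converges by martingale and dominated convergence.

**Lemma B.1.** *Let $v_1,v_2,v_3$ be independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, let $f\in C_c^\infty(\mathbb R^d)$, and let*

$$F:=\int_{\mathbb S^2}\nabla f(u_1v_1+u_2v_2+u_3v_3)\,du,$$

*where $du$ is the uniform probability measure. Then $\mathbb EF=\mathbb E\nabla f(v_1)$ and $\mathbb E\langle F,\Sigma F\rangle\le\mathbb Ef(v_1)^2$.*

*Proof.* The first claim holds because each combination has law $\mathcal N(0,\Sigma)$. For $r\in[-1,1]$, let $v^r:=rv_1+\sqrt{1-r^2}\,v_2$ and $\psi(r):=\mathbb Ef(v_1)f(v^r)$. Gaussian integration by parts gives the standard interpolation formula

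$$\psi'(r)=\mathbb E\langle\nabla f(v_1),\Sigma\nabla f(v^r)\rangle .$$

The inner product of two independent uniform points of $\mathbb S^2$ is uniform on $[-1,1]$. Hence

$$\mathbb E\langle F,\Sigma F\rangle=\tfrac12\int_{-1}^1\psi'(r)\,dr=\tfrac12\big(\psi(1)-\psi(-1)\big)\le\psi(1),$$

by the Cauchy–Schwarz inequality. ∎

The next two lemmas share the following setting. A random parameter $\vartheta$ takes finitely many values and determines a Hilbert–Schmidt operator $T$ and a trace-class operator $\Gamma\succeq0$. Given $\vartheta$, the pairs $(g_i,y_i)$ are i.i.d., with

$$y_i=w_i+\xi_i,\qquad w_i=Tg_i+\zeta_i .$$

Here $g_i\sim\mathcal N(0,\mathrm{Id})$, $\zeta_i\sim\mathcal N(0,\Gamma)$, and $\xi_i\sim\mathcal N(0,S_0)$ are conditionally independent. The bounded operators $S_0$ and $S$ are deterministic, with $0\preceq S_0\preceq S$ and $S\succeq t\,\mathrm{Id}$ for some $t>0$. Let $\tilde y_i$ be $y_i$ plus independent $\mathcal N(0,S-S_0)$ noise.

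By *side information* we mean a $\sigma$-algebra $\mathcal A$ that is conditionally independent of all these variables given $\vartheta$. Let $\mathcal G_i$ be generated by $\mathcal A$ and the first $i$ pairs, and let $\bar T_i:=\mathbb E[T\mid\mathcal G_i]$. Define

$$W_i:=\mathbb E\big[(T-\bar T_i)(T-\bar T_i)^*+\Gamma\mid\mathcal G_i\big],\qquad D_i:=\tfrac12\mathbb E\log\det\big(\mathrm{Id}+S^{-1/2}W_iS^{-1/2}\big).\tag{B.2}$$

**Lemma B.2.** *For every $i\ge0$, $\ D_{i+3}\le I(w_{i+1};\tilde y_{i+1}\mid g_{i+1},\mathcal G_i)\le D_i$.*

*Proof.* By conditioning on $\mathcal G_i$, we may assume that $i=0$ and $\mathcal A$ is trivial. By applying $S^{-1/2}$ to the outputs, we may assume that $S=\mathrm{Id}$.

Write $(g,w)=(g_1,w_1)$. For $\tau\ge1$, let $z:=w+\sqrt\tau\,\xi$ with $\xi$ an independent white noise, and let $\mathsf m(\tau):=\mathbb E\|w-\mathbb E[w\mid g,z]\|^2$. By (B.1), the information in the statement equals $\frac12\int_1^\infty\mathsf m(\tau)\tau^{-2}d\tau$. Since $\int_1^\infty\frac{\lambda\,d\tau}{\tau(\tau+\lambda)}=\log(1+\lambda)$, it suffices to show that

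$$\mathbb E\operatorname{tr}\big[\tau W_3(\tau+W_3)^{-1}\big]\le\mathsf m(\tau)\le\operatorname{tr}\big[\tau W_0(\tau+W_0)^{-1}\big].\tag{B.3}$$

The right side is the mean squared error of the estimator $\bar T_0g+W_0(\tau+W_0)^{-1}(z-\bar T_0g)$. This proves the upper bound.

For the lower bound, fix a vector $e$ of an orthonormal basis of $H$. Let $f$ be a smooth compactly supported function of finitely many coordinates of $(g,z)$. Add independent $\mathcal N(0,\tau\,\mathrm{Id}-S_0)$ noise to $y_1,y_2,y_3$. Given $\vartheta$, this produces three independent copies of the centered Gaussian vector $(g,z)$.

Form from these copies the vector $F=(a,h)$ of Lemma B.1, where $a$ and $h$ are its components along $g$ and $z$. It is a function of the three pairs and the added noise only. Applying Lemma B.1 for each value of $\vartheta$ gives $\mathbb E\langle e,h\rangle=\mathbb E\,\partial_{z_e}f$ and

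$$\mathbb Ef^2\ge\mathbb E\big[\|a+T^*h\|^2+\langle h,(\Gamma+\tau)h\rangle\big]\ge\mathbb E\langle h,(\tau+W_3)h\rangle .$$

For the second inequality, condition on $\mathcal G_3$ and the added noise, and discard $\|a+\bar T_3^*h\|^2$.

Let $\hat\xi_e:=\mathbb E[\langle\xi,e\rangle\mid g,z]$. Gaussian integration by parts gives $\mathbb E[f\hat\xi_e]=\sqrt\tau\,\mathbb E\,\partial_{z_e}f$. Therefore

$$2\tau^{-1/2}\mathbb E[f\hat\xi_e]-\mathbb Ef^2\le\mathbb E\big[2\langle e,h\rangle-\langle h,(\tau+W_3)h\rangle\big]\le\mathbb E\langle e,(\tau+W_3)^{-1}e\rangle .$$

The admissible functions $f$ are dense in $L^2$ of the law of $(g,z)$. Letting $f\to\tau^{-1/2}\hat\xi_e$ yields $\mathbb E\hat\xi_e^2\le\tau\,\mathbb E\langle e,(\tau+W_3)^{-1}e\rangle$. Consequently,

$$\mathbb E\langle w-\mathbb E[w\mid g,z],e\rangle^2=\tau\big(1-\mathbb E\hat\xi_e^2\big)\ge\mathbb E\langle e,\tau W_3(\tau+W_3)^{-1}e\rangle .$$

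Summing over the basis proves (B.3). ∎

**Lemma B.3 (Effect of Side Information).** *Let $\mathcal A'\supseteq\mathcal A$ be side information, and mark the corresponding objects with a prime. Put $M_i:=\bar T_i'-\bar T_i$. Then for every $n\ge1$,*

$$\sum_{i=n}^{2n-1}\mathbb E\|(S+W_i)^{-1/2}M_i\|_{\rm HS}^2\le2\,I(\vartheta;\mathcal A'\mid\mathcal G_n)+\frac3t\sup_i\mathbb E\operatorname{tr}W_i .$$

*Proof.* The law of total variance gives $W_i=\mathbb E[W_i'+M_iM_i^*\mid\mathcal G_i]$. The log-determinant is concave, so it lies below its tangent at $W_i$. Hence

$$2(D_i-D_i')\ge\mathbb E\operatorname{tr}\big[(S+W_i)^{-1}(W_i-W_i')\big]=\mathbb E\|(S+W_i)^{-1/2}M_i\|_{\rm HS}^2 .\tag{B.4}$$

Let $\iota_i:=I(\mathcal A';(g_{i+1},y_{i+1})\mid\mathcal G_i)$. The variable $\tilde y_{i+1}$ is a noisier version of $y_{i+1}$, and it equals $w_{i+1}$ plus independent noise. Data processing, the chain rule, and Lemma B.2 give

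$$\begin{aligned}\iota_i&\ge I(\mathcal A';\tilde y_{i+1}\mid g_{i+1},\mathcal G_i)\\&=I(w_{i+1};\tilde y_{i+1}\mid g_{i+1},\mathcal G_i)-I(w_{i+1};\tilde y_{i+1}\mid g_{i+1},\mathcal G_i')\ \ge\ D_{i+3}-D_i' .\end{aligned}$$

Thus $D_i-D_i'\le\iota_i+D_i-D_{i+3}$.

Now sum over $n\le i<2n$. By the chain rule, $\sum_i\iota_i$ is the information between $\mathcal A'$ and the pairs $n+1,\dots,2n$, given $\mathcal G_n$. By conditional independence given $\vartheta$, this is at most $I(\vartheta;\mathcal A'\mid\mathcal G_n)$. The remaining terms telescope to at most $D_n+D_{n+1}+D_{n+2}$, and $D_i\le\mathbb E\operatorname{tr}W_i/(2t)$. Combining these bounds with (B.4) completes the proof. ∎

**Lemma B.4 (Quantization).** *Let $L$ take finitely many values in $\mathcal F$, and let $Z_s=s\,QL+\beta_s$ as in the proof of Theorem 3.1. Put*

$$A:=\mathbb EL,\qquad M_s:=\mathbb E[L\mid(Z_u)_{u\le s}]-A,\qquad V(s):=\mathbb E\|L-A-M_s\|_\star^2 .$$

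*Let $\mathcal B$ be the closed unit ball of a continuous norm $|\cdot|$ on $\mathsf X$, let $\epsilon>e_k(\mathcal F\cap(A+\mathcal B))$, and let $0<a\le b$. Then:*

*(i) $V(a)-V(b)\le3k/a+4\epsilon^2(1+\mathbb E|M_b|^2)$;*

*(ii) if $k=1$, then $V(0)-V(b)\le4\epsilon^2(1+\mathbb E|M_b|^2)$;*

*(iii) if $\epsilon>e_k(\mathcal F)$, then $V(a)\le2k/a+\epsilon^2$.*

*Proof.* Let $\hat q$ be any countably valued random element of $\mathsf Y$, jointly distributed with $L$, and let $\operatorname{Ent}(\hat q)$ be its Shannon entropy. Let $Z'$ be a copy of the channel driven by a new independent Brownian motion. Use (B.1) and the monotonicity of $V$, and then (B.1) again conditionally on $\hat q$:

$$\frac a2V(a)\le I(L;Z_a')\le\operatorname{Ent}(\hat q)+I(L;Z_a'\mid\hat q)\le\operatorname{Ent}(\hat q)+\frac a2\,\mathbb E\|QL-\hat q\|_{\mathsf Y}^2.\tag{B.5}$$

Taking for $\hat q$ a nearest center in a cover of $Q\mathcal F$ proves (iii).

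For (i), set $\lambda:=(1+\mathbb E|M_b|^2)^{1/2}$ and $K:=\max\{1,\lceil|M_b|/\lambda\rceil\}$. Then $K\le1+|M_b|/\lambda$, so $\mathbb EK^2\le4$. Both $A$ and $A+M_b$ belong to $\mathcal F$, and $K\lambda\ge\max\{1,|M_b|\}$. Convexity therefore gives

$$A+M_b/(K\lambda)\in\mathcal F\cap(A+\mathcal B).$$

Cover the image of this set under $Q$ by $2^{k-1}$ balls of radius $\epsilon$. Let $p$ be the center of the first ball containing the image of the point above, and set $\hat q:=QA+K\lambda(p-QA)$. Then

$$\|Q(A+M_b)-\hat q\|_{\mathsf Y}\le K\lambda\epsilon .$$

Since $\hat q$ is a function of $(Z_u)_{u\le b}$, orthogonality gives $\mathbb E\|QL-\hat q\|_{\mathsf Y}^2\le V(b)+4\lambda^2\epsilon^2$. Comparing the law of $K$ with the distribution $(2^{-j})_{j\ge1}$ shows that $\operatorname{Ent}(K)\le\mathbb EK\log2\le2\log2$. Hence $\operatorname{Ent}(\hat q)\le(k+1)\log2\le3k/2$, and (i) follows from (B.5).

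If $k=1$, the set $\mathcal F\cap(A+\mathcal B)$ contains $A$ and has $\|\cdot\|_\star$-diameter at most $2\epsilon$. By convexity, $\|M_b\|_\star\le2\epsilon\max\{1,|M_b|\}$. Since $V(0)-V(b)=\mathbb E\|M_b\|_\star^2$, this proves (ii). ∎
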